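# SHARP BIAS BOUNDS FOR DELTA-FAMILY SENSITIVITY ESTIMATORS AT DEGENERATE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the bias of the Delta-family IPA estimator, with smoothing parameter $\varepsilon$, for the sensitivity of $\mathbb E[g\mathbb 1_{\{h\ge0\}}]$. Its original error bound requires a scalar input and an increasing $h$ with a simple zero. We allow vector inputs, critical points on the threshold, and maxima and minima of pieces that need not be transversal. If the pieces are $C^k$ and vanish to order at most $m<k$ in the input, then under a Lipschitz moment condition the bias, integrated over the parameter, is $O(\varepsilon^{(1/m-1/k)/2})$. This exponent is best possible. For Gaussian inputs and $C^\infty$ data of at most exponential growth, a uniform bound $\mathbb P(|h|\le t)\le Ct^\gamma$ with $\gamma\le1$ gives an integrated bias of $O(\varepsilon^{\alpha/2})$ for every $\alpha<\gamma$. Up to a logarithmic factor, both rates also hold at almost every parameter value.

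## 1 INTRODUCTION

Derivatives of expectations are needed whenever a simulation model is optimized, calibrated or used for hedging. They are hardest to estimate when the sample performance has a jump that moves with the parameter, as in digital and barrier options, chance constraints and branching programs. Infinitesimal perturbation analysis (IPA) differentiates each sample path and misses the contribution of the jump.

One class of remedies accounts for the jump exactly. It includes the generalized likelihood ratio method (Peng et al. 2018) and the boundary correction of (Lakshtanov 2026). These methods need a nondegenerate threshold, and the latter also assumes that different thresholds meet transversally. A second class smooths the jump. The kernel estimator of (Liu and Hong 2011) has second-order bias, provided that the law of the threshold variable and certain conditional expectations are smooth. In (Wagner et al. 2024), smoothed gradients are shown to converge uniformly when the parameter acts through a diffeomorphism of the input.

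Our starting point is the Delta-family IPA (DF-IPA) estimator of (Cui et al. 2024). Their Proposition 3 bounds its bias for a scalar input and an increasing $h$ with a simple zero. The bound contains the square root of $\mathbb P(|h|\le\sqrt{4\varepsilon\log(1/\varepsilon)})$, so it is in general of order $(\varepsilon\log(1/\varepsilon))^{1/4}$. Its proof uses the derivative formula of (Liu and Hong 2011), and therefore inherits the conditions for that formula.

Two lines of work in analysis treat degenerate cases. When $g=1$ and $\theta$ only shifts the level, the bias is a smoothing error for a density. For a polynomial of degree $m$ in Gaussian variables, this error is $O(\varepsilon^{1/(2m)})$ in $L^1$ by (Bogachev et al. 2018); see (Kosov and Zhukova 2026) for Sobolev functions. For general dependence on a parameter, (Parusiński and Rainer 2018; Parusiński and Rainer 2024) prove that the roots of a polynomial with sufficiently smooth coefficients are absolutely continuous, and depend continuously on the coefficients in Sobolev norms. We know of no earlier rate for the bias at a degenerate threshold with general dependence on $\theta$. Table 1 summarizes the comparison.

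Table 1: Bias bounds for smoothed pathwise estimators. Smoothness and moment conditions are abbreviated.

| Result | Main hypothesis | Bias |
|---|---|---|
| Cui et al. (2024) | scalar input, increasing $h$, simple zero | $(\varepsilon\log(1/\varepsilon))^{1/4}$ |
| Liu and Hong (2011) | smooth density and conditional expectations | $\varepsilon$ |
| Wagner et al. (2024) | $\theta$ acts by a diffeomorphism | tends to $0$ |
| Proposition 4 | $C^k$ pieces, vanishing order $m<k$ | $\varepsilon^{(1/m-1/k)/2}$ in $L^1(d\theta)$, sharp |
| Proposition 5 | Gaussian input, $C^\infty$ pieces, small-ball exponent $\gamma\le1$ | $\varepsilon^{\gamma/2-o(1)}$ in $L^1(d\theta)$ |

Our results have limitations. At degenerate thresholds they hold for almost every parameter value, which cannot be improved to every value. The constants depend on the dimension and the number of pieces, and we do not evaluate them. The lower bounds concern DF-IPA, not all estimators.

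We make three contributions.

1. For $C^k$ pieces of vanishing order at most $m<k$, under moment conditions, we find the exact worst-case order of the integrated bias and of the Monte Carlo error. Absolute continuity of the expectation is proved, not assumed.
2. For Gaussian inputs and smooth data of at most exponential growth, we remove every geometric hypothesis. A power bound on the small-ball probability suffices, and it enters with almost its full exponent instead of a square root.
3. We prove that these exponents cannot be raised by any admissible Delta family, including higher-order kernels.

Section 2 states the results. Section 3 verifies their hypotheses for two classes of options, and Section 4 concludes. The proofs are in Appendix A.

## 2 MAIN RESULTS

Let $X\in\mathbb R^d$ have a density $f$ that does not depend on $\theta$. We consider

$$p(\theta)=\mathbb E\big[g(\theta,X)\mathbb 1_{\{h(\theta,X)\ge0\}}\big],\qquad h=\Pi(h_1,\dots,h_J),$$

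where $\Pi$ is any finite composition of maxima and minima. As a normalization, the data are defined for $\theta\in[-4,4]$ and errors are measured on $I=[-1/2,1/2]$. We write $w=gf$.

**Definition 1** An admissible Delta family is $K_\sigma(y)=\sigma^{-1}K(y/\sigma)$, $0<\sigma\le1$, where $K$ is Lipschitz, $\int K=1$ and $|K(v)|\le C_K/(1+v^2)$.

The Normal family of (Cui et al. 2024) is $K(v)=e^{-v^2/4}/(2\sqrt\pi)$ with $\sigma=\sqrt\varepsilon$. Lorentzian and logistic kernels are also admissible. With $H(v)=\int_{-\infty}^vK$, the DF-IPA estimator and its bias are

$$Y_\sigma(\theta)=\partial_\theta g\,H(h/\sigma)+g\,K_\sigma(h)\,\partial_\theta h,\qquad b_\sigma(\theta)=\mathbb E[Y_\sigma(\theta)]-p'(\theta).$$

We shall bound the maximal integrated bias

$$\mathcal B(\tau)=\int_I\ \sup_{0<\sigma\le\tau}|b_\sigma(\theta)|\,d\theta,\qquad 0<\tau\le1.$$

For real $k>0$, put $k'=\lceil k\rceil-1$. Let $[u]_k$ be the largest $(k-k')$-Hölder constant of the derivatives of $u$ of order $k'$. The norm $\|u\|_{C^k}$ adds to this the largest supremum of a derivative of order at most $k'$. Thus $\|\cdot\|_{C^1}$ is the Lipschitz norm. For a function $U$ of one variable, $\mathrm{TV}(U)$ is the total mass of its distributional derivative $DU$. The letters $c,C$ denote positive constants that may change from line to line.

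### 2.1 Polynomial Approximation of the Threshold

We replace the threshold by Taylor polynomials on finer and finer grids, and use semialgebraic geometry on each cube. This general strategy is due to Yomdin; see (Yomdin and Comte 2004). Here we apply it to differences of integrals. The first lemma says that, for polynomial thresholds, a thin region contributes little to the derivative. Points are written $(s,z)\in\mathbb R\times\mathbb R^q$.

**Lemma 1** Let $Q$ be an axis-parallel box with sides at most $2\ell$. Let $E\subset Q$ be cut out by a Boolean combination of at most $J_0$ polynomial inequalities of degree at most $k$, and put $\eta=\sup_s\mathrm{vol}\{z:(s,z)\in E\}$. Let $\omega$ vanish outside $Q$. If $q=1$, assume $\mathrm{Lip}(\omega)\le1/\ell$. If $q\ge2$, assume that $\omega$ is smooth and $|\partial^\beta\omega|\le\ell^{-|\beta|}$ for $|\beta|\le q+1$. Then $U(s)=\int\omega\mathbb 1_E\,dz$ is locally absolutely continuous outside a finite set, and $\mathrm{TV}(U)\le C(q,k,J_0)\,\eta$.

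Let $B=[-4,4]^{1+q}$ and $u=\Pi(u_1,\dots,u_J)$, where $[u_j]_k\le1$ on $B$. Let $\omega$ vanish outside $[-1,1]^{1+q}$. If $q=1$, assume $\|\omega\|_{C^1}\le1$. If $q\ge2$, assume that $\omega$ is smooth and $\|\omega\|_{C^{q+1}}\le1$.

For $n\ge1$, put $\ell_n=2^{-n}$. Let $\mathcal Q_n$ consist of the cubes of side $2\ell_n$ centered at the points of $\ell_n\mathbb Z^{1+q}\cap[-1,1]^{1+q}$. Let $\{\chi_Q\}_{Q\in\mathcal Q_n}$ be a subordinate partition of unity on $[-1,1]^{1+q}$, made of rescaled translates of one smooth function.

Define $u_Q$ by replacing each $u_j$ in $\Pi$ with its Taylor polynomial $T_j$ of degree $k'$ at the center of $Q$. For a constant $L=L(q,k)$, both $|u_j-T_j|$ and $|u-u_Q|$ are at most $L\ell_n^k$ on $Q$. Set

$$V(s,y)=\int\omega\mathbb 1_{\{u\ge y\}}dz,\qquad V_n(s,y)=\sum_{Q\in\mathcal Q_n}\int\chi_Q\,\omega\mathbb 1_{\{u_Q\ge y\}}dz,$$

$$\Sigma_n(y,t)=\sum_{Q\in\mathcal Q_n}\sup_s\mathrm{vol}\{z:(s,z)\in Q,\ |u-y|\le t\},\qquad \mathcal T_n(y)=\sum_{i\ge n}\Sigma_i(y,L\ell_i^k).$$

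**Lemma 2** The following hold with $C=C(q,k,J)$.

(a) $\mathrm{TV}(V_n(\cdot,y)-V_n(\cdot,0))\le C\,\Sigma_n(0,|y|+L\ell_n^k)$.

(b) If $\mathcal T_1(y)<\infty$, then $V(\cdot,y)$ is absolutely continuous, and

$$\mathrm{TV}(V(\cdot,y)-V_n(\cdot,y))\le C\mathcal T_n(y),\qquad \mathrm{TV}(V(\cdot,y))\le C(1+\mathcal T_1(y)).$$

The next lemma estimates $\Sigma_n$ in the plane. Its counting step is a discrete form of the finiteness of the measure of zero sets of finite vanishing order (Beck et al. 2018).

**Lemma 3** Let $q=1$, let $1\le m<k$ with $m$ an integer, and put $\partial_\pm=\partial_z\pm\partial_s$. Suppose that for each $j$ there is $r_j\in\{0,\dots,m\}$ such that the derivatives $\partial_+^i\partial_-^{r_j-i}u_j$, $0\le i\le r_j$, are all at least $1$ on $B$, or all at most $-1$ on $B$. Then, for $|y|\le1/2$,

$$\Sigma_n(y,(L+1)\ell_n^k)\le C(k,m,J)\,\ell_n^{k/m-1}.$$

### 2.2 Error Bounds for the DF-IPA Estimator

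For $\nu\in\mathbb Z^d$, let $R_\nu=[-4,4]\times(\nu+[-4,4]^d)$.

**Assumption 1** There are an integer $m\ge1$, a real $k>m$ and numbers $\Lambda_\nu\ge1$ such that, for all $j$ and $\nu$,

$$\|h_j\|_{C^k(R_\nu)}\le\Lambda_\nu,\qquad \max_{0\le|\beta|\le m}|\partial_x^\beta h_j|\ge\Lambda_\nu^{-1}\quad\text{on }R_\nu.$$

Moreover, with $\kappa=\min(1,k-m)$ and $A=(4m+3)/\kappa$,

$$\Gamma_1:=\sum_\nu\Lambda_\nu^A\,\|w\|_{C^1(R_\nu)}<\infty.$$

The maximum includes $\beta=0$, so the lower bound matters only near the zeros of $h_j$. No condition relates different pieces to each other.

**Proposition 4** Let Assumption 1 hold and put $\alpha=1/m-1/k$. Then $p$ is absolutely continuous on $I$, and

$$\mathcal B(\tau)\le C\,\Gamma_1\,\tau^\alpha,\tag{1}$$

where $C$ depends only on $d,J,k,m,K$. For almost every $\theta\in I$, $b_\sigma(\theta)=O(\sigma^\alpha\log^2(1/\sigma))$ as $\sigma\to0$.

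Suppose also that $\Gamma_2:=\sum_\nu\Lambda_\nu^A\operatorname{ess\,sup}_{R_\nu}[(g^2+|\partial_\theta g|^2)f]<\infty$. Then the average $\bar Y_\sigma$ of $M$ independent copies of $Y_\sigma$ satisfies

$$\mathbb E\int_I|\bar Y_\sigma-p'|\,d\theta\le C\Big(\Gamma_1\sigma^\alpha+\sqrt{\Gamma_2/(M\sigma)}\Big).\tag{2}$$

The choice $\sigma=M^{-1/(2\alpha+1)}$ makes this $O(M^{-\alpha/(2\alpha+1)})$.

For infinitely smooth data, the vanishing order can be replaced by the probability that appears in the bound of (Cui et al. 2024).

**Assumption 2** The input $X$ is standard normal. The functions $g,h_1,\dots,h_J$ are $C^\infty$, and each of their derivatives, including that of order zero, is bounded by $Ce^{C|x|}$, where $C$ may depend on the derivative. For some $\gamma\in(0,1]$,

$$\sup_{|\theta|\le4}\mathbb P(|h(\theta,X)|\le t)\le Ct^\gamma\qquad\text{for all }t>0.$$

**Proposition 5** Under Assumption 2, $p$ is absolutely continuous on $I$. For every $\alpha\in(0,\gamma)$ we have $\mathcal B(\tau)=O(\tau^\alpha)$, and $b_\sigma(\theta)=O(\sigma^\alpha)$ for almost every $\theta\in I$.

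For example, under the other conditions of Assumption 2, a uniformly bounded density of $h(\theta,X)$ gives bias $O(\varepsilon^{1/2-\delta})$ for every $\delta>0$, whatever critical points and kinks are present.

For comparison at a single regular threshold, we record a pointwise bound. It replaces $(\varepsilon\log(1/\varepsilon))^{1/4}$ by $\varepsilon$, in any dimension and without monotonicity. This order is the classical one for second-order kernels, as in (Liu and Hong 2011), and we do not claim it as new.

**Proposition 6** Let Assumption 1 hold with $J=m=1$ and $k=3$. Suppose that $\sum_\nu\Lambda_\nu^{A'}\|w\|_{C^2(R_\nu)}<\infty$ for every $A'$. Then $p$ is continuously differentiable on $I$, and for the Normal family $\sup_I|b_\sigma|=O(\varepsilon)$.

### 2.3 Sharpness of the Bounds

**Proposition 7** Fix an admissible $K$, an integer $m\ge1$ and a real $k>m$, and put $\alpha=1/m-1/k$. There are $c,\sigma_0>0$ and a class of models satisfying Assumption 1, with $d=1$, $J\le2$ and uniformly bounded $\Gamma_1,\Gamma_2$, for which the following hold.

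(i) For each $\sigma\le\sigma_0$, some model has $\int_I|b_\sigma|\ge c\sigma^\alpha$.

(ii) One fixed model has $\int_I|b_\sigma|\ge c\sigma^\alpha/\log^2(1/\sigma)$ along a sequence $\sigma\to0$.

(iii) For each $\sigma\le\sigma_0$ and $M\ge1$, some model has $\mathbb E\int_I|\bar Y_\sigma-p'|\ge cM^{-\alpha/(2\alpha+1)}$.

In addition, there is a model satisfying Assumption 2 with $\gamma=1/m$ for which $\limsup_{\sigma\to0}\sigma^{-\gamma}\int_I|b_\sigma|=\infty$.

The construction for (i) works for every $k>0$. Hence, when $k\le m$, the bias does not tend to zero uniformly over pieces bounded in $C^k$.

**Remark 8** An exceptional set of parameters is unavoidable. Take $X$ standard normal, $g=1$ and $h=\theta^3-x^3$. Then $p'(0)=1/\sqrt{2\pi}$, whereas $Y_\sigma(0)=0$ for every $\sigma$.

**Remark 9** Proposition 4 extends to densities $f=f_0\mathbb 1_\Omega$ with $\Omega$ a fixed convex set, if $w$ is replaced by $gf_0$ in $\Gamma_1$. This covers uniform and exponential inputs. In the proof, one inserts $\mathbb 1_\Omega$ in each integral. Every line meets $\Omega$ in an interval, which only adds two inequalities in Lemma 1.

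## 3 APPLICATIONS TO GREEKS

In both examples, $X$ is standard normal, the model coefficients are smooth in $\theta\in[-4,4]$, and $g$ is as in Assumption 2. The hypotheses are checked analytically; we report no simulation experiments.

### 3.1 Barrier, Worst-of and Spread Options

In a multi-asset Black–Scholes model observed at finitely many dates, the constraints have the form

$$h_j(\theta,x)=\sum_{i=0}^mc_{ji}(\theta)\,e^{a_{ji}(\theta)\cdot x}.$$

The term with $a_{j0}=0$ carries the strike or barrier. Suppose that, for each $j$ and $\theta$, the vectors $a_{ji}$ are distinct and the $c_{ji}$ are not all zero.

Locally in $\theta$, choose a unit vector $e$ that makes the numbers $a_{ji}\cdot e$ distinct. Then $(h_j,\partial_eh_j,\dots,\partial_e^mh_j)$ is an invertible Vandermonde matrix applied to the vector of summands. By compactness in $\theta$, its norm is at least $ce^{-C|x|}$. Assumption 1 therefore holds for every $k>m$, with $\Lambda_\nu=Ce^{C|\nu|}$.

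The integrated bias is thus $O(\varepsilon^{\alpha/2})$ for every $\alpha<1/m$, whatever the signs of the weights. Discretely monitored barrier and worst-of digital options have $m=1$. For them, the integrated bias is $O(\varepsilon^{1/2-\delta})$ and the optimized error in (2) is $O(M^{-1/3+\delta})$ for every $\delta>0$, even if barriers coincide or are tangent.

### 3.2 A Digital Option with a Critical Threshold

Let $S_1,S_2$ be jointly lognormal with a nonsingular covariance matrix, and let $\bar s_1,\bar s_2>0$ be strikes. The function $h=(S_1-\bar s_1)(S_2-\bar s_2)$ describes an option that pays when both assets finish on the same side of their strikes. Its threshold contains a critical point for every $\theta$.

The joint density is bounded by a constant times a product of lognormal densities. Hence $\sup_\theta\mathbb E|h|^{-\gamma}<\infty$ for each $\gamma<1$. Markov's inequality gives Assumption 2, and Proposition 5 yields an integrated bias of $O(\varepsilon^{1/2-\delta})$ for every $\delta>0$.

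## 4 CONCLUSION

Under Assumption 1, the worst-case integrated bias of DF-IPA has exact order $\varepsilon^{(1/m-1/k)/2}$, with no monotonicity or transversality required. For smooth Gaussian models satisfying Assumption 2, a small-ball exponent alone gives a rate.

It would be useful to know how the constants grow with the number of monitoring dates. A data-driven choice of $\varepsilon$ at degenerate thresholds, and the corresponding bounds for second-order Greeks, are also left open.

## A PROOFS

### A.1 Proof of Lemma 1

The sets $E$ form a single semialgebraic family, indexed by the coefficients and the corners of $Q$. We use the uniform cell decomposition and monotonicity theorems for o-minimal structures (van den Dries 1998, Chapters 3 and 7). In particular, each member of a definable family of functions of one variable is $C^1$ and monotone on the open intervals of a partition whose size is bounded over the family.

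**The case $q=1$.** The projection of $Q$ splits into at most $C$ points and open intervals with the following property. Over each interval, $E$ is, up to finitely many graphs, a disjoint union of at most $C$ bands $\xi(s)<z<\xi(s)+\lambda(s)$, where $\xi$ and $\lambda$ are $C^1$ and monotone. Note that $0\le\lambda\le\eta$ and $|\omega|\le1$.

One band contributes the locally Lipschitz function $\int_0^{\lambda(s)}\omega(s,\xi(s)+z)\,dz$. Its derivative is bounded almost everywhere by

$$|\lambda'|+\eta\,\ell^{-1}(1+|\xi'|).$$

By monotonicity, this integrates to at most $5\eta$. Since $|U|\le\eta$, each of the at most $C$ jumps has size at most $2\eta$. The claim follows.

**The case $q\ge2$.** For $a\in\mathbb R^q$, put $v_a(s)=\mathrm{vol}\{z\ge a:(s,z)\in E\}$, with the inequality taken coordinatewise. By (Comte et al. 2000), the volumes of the fibers of a globally subanalytic family, where finite, are given by a polynomial in globally subanalytic functions and their logarithms. Thus the $v_a$ form a family definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller 1994). Since $0\le v_a\le\eta$, the monotonicity theorem gives $\mathrm{TV}(v_a)\le C\eta$.

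Let $Z$ consist of the endpoints of the projection of $Q$ and the values of $s$ at which a nonzero defining polynomial vanishes identically in $z$. This set is finite and does not depend on $a$. Outside $Z$, each $v_a$ is continuous by dominated convergence. Being piecewise $C^1$ and monotone, it is locally absolutely continuous there. Finally,

$$U(s)=\int\partial_{z_1}\cdots\partial_{z_q}\omega(s,a)\,v_a(s)\,da.$$

The integrand has total variation at most $C\ell^{-q}\eta$ in $s$, and $a$ ranges over a set of volume at most $(2\ell)^q$. Both assertions follow by integration. ∎

### A.2 Proof of Lemma 2

If $\mathbb 1_{\{u_Q\ge y\}}$ and $\mathbb 1_{\{u_Q\ge0\}}$ differ at a point of $Q$, then $|u|\le|y|+L\ell_n^k$ there. Apply Lemma 1, with weight $\chi_Q\omega/C$, to the set where they differ. Summing over $Q$ gives (a).

For (b), we have

$$V_{n+1}-V_n=\sum_{Q\in\mathcal Q_n}\sum_{Q'\in\mathcal Q_{n+1}}\int\chi_Q\chi_{Q'}\,\omega\,\big(\mathbb 1_{\{u_{Q'}\ge y\}}-\mathbb 1_{\{u_Q\ge y\}}\big)\,dz.$$

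Where the indicators differ on $Q\cap Q'$, we have $|u-y|\le L\ell_n^k$. Each $Q$ meets at most $C$ cubes $Q'$. Applying Lemma 1 on $Q\cap Q'$ to the positive and negative parts of the difference gives

$$\mathrm{TV}(V_{n+1}-V_n)\le C\,\Sigma_n(y,L\ell_n^k).$$

Also $|V-V_n|\le C\Sigma_n(y,L\ell_n^k)\to0$, and $\mathrm{TV}(V_1)\le C$ by Lemma 1. Summation proves the two bounds in (b).

For each $s\in[-1,1]$, the set $\{z\in[-1,1]^q:u(s,z)=y\}$ has volume at most $\Sigma_n(y,L\ell_n^k)$ for all $n$, so it is null. Hence $V(\cdot,y)$ is continuous, and $DV$ has no atoms. By Lemma 1, the singular part of $DV_n$ is purely atomic. The singular part of $DV$ therefore has mass at most $\mathrm{TV}(V-V_n)$, which tends to zero. ∎

### A.3 Proof of Lemma 3

At each point, $u$ equals one of the $u_j$. It thus suffices to treat a single function $v=u_j-y$. Write $r=r_j$, $\ell=\ell_n$ and $t=(L+1)\ell^k$. If $t\ge1/2$, then $\ell$ is bounded below and the claim is trivial. If $t<1/2$ and $r=0$, the set $\{|v|\le t\}$ is empty. We may therefore assume $t<1/2$ and $r\ge1$.

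Since $\partial_z=(\partial_++\partial_-)/2$, we have $|\partial_z^rv|\ge1$. A function of one variable whose $r$-th derivative has modulus at least $1$ on an interval has modulus at most $t$ on a subset of length at most $C_rt^{1/r}$ (Carbery et al. 1999). Each vertical slice of $\{|v|\le t\}$ therefore has length at most $C\ell^{k/m}$. In particular, this set has area at most $C\ell$. It remains to show that it meets at most $C/\ell$ squares of $\mathcal Q_n$.

These squares lie in the diamond $\{|s|+|z|\le4\}$. Put $N=1/\ell$, and divide the diamond into $N^2$ congruent closed cells by lines in the directions $\partial_\pm$. We claim that if $\varphi$ has $r$ continuous derivatives and none of the $\partial_+^i\partial_-^{r-i}\varphi$ vanishes, then $\{\varphi=0\}$ meets at most $C_rN$ cells.

This is clear for $r=0$. For $r\ge1$, Rolle's theorem allows at most $r$ zeros on each of the $2(N+1)$ grid lines, and each such zero belongs to at most four cells. If $\varphi$ vanishes in a cell but not on its boundary, then it has constant sign on the boundary and an extremum in the interior. Such a cell contains a zero of $\partial_+\varphi$. The induction hypothesis applies to $\partial_+\varphi$ and proves the claim.

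Apply the claim to $v-t$ and $v+t$. Any other cell that meets $\{|v|\le t\}$ is contained in that set, and the area bound allows at most $CN$ such cells. Each cell meets at most $C$ squares of $\mathcal Q_n$. ∎

### A.4 A Common Reduction

Put $p_\sigma(\theta)=\int wH(h/\sigma)\,dx$. By Fubini's theorem, for almost every $\theta$ the functions $w(\cdot,x)$ and $h(\cdot,x)$ are differentiable at $\theta$ for almost every $x$. Under either assumption, the Lipschitz constant of $wH(h/\sigma)$ in $\theta$ is integrable in $x$. At each such $\theta$, dominated convergence gives $p_\sigma'(\theta)=\mathbb E[Y_\sigma(\theta)]$ for all $\sigma$, and this quantity is continuous in $\sigma$.

Suppose that $p$ is absolutely continuous, and that for each $\tau\le1$ there is a measure $\lambda_\tau$ on $I$ with

$$|D(p_\sigma-p)|\le\lambda_\tau\quad\text{for all }\sigma\in[\tau/2,\tau],\qquad \lambda_\tau(I)\le\Gamma\tau^\alpha.\tag{3}$$

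The density of the absolutely continuous part of $\lambda_\tau$ then bounds $|b_\sigma|$ almost everywhere. This holds simultaneously for rational $\sigma\in[\tau/2,\tau]$, and by continuity for all of them. Summing over the scales $2^{-i}\tau$ gives $\mathcal B(\tau)\le C\Gamma\tau^\alpha$. It follows that $\sum_{i\ge1}i^{-2}2^{i\alpha}\sup_{\sigma\le2^{-i}}|b_\sigma|$ is integrable, so $b_\sigma(\theta)=O(\sigma^\alpha\log^2(1/\sigma))$ almost everywhere.

We shall use three further facts. First, with $\bar K_\tau(y)=\tau/(\tau^2+y^2)$,

$$|K_\sigma|\le C\bar K_\tau\quad(\tau/2\le\sigma\le\tau),\qquad \int\bar K_\tau(y)|y|^a\,dy=C_a\tau^a\quad(0\le a<1).\tag{4}$$

Second, wherever $\partial_\theta h$ exists,

$$(h,\partial_\theta h)=(h_j,\partial_\theta h_j)\quad\text{for some }j,\tag{5}$$

because one index is active along a sequence of distinct points converging to $\theta$. Third, there is a smooth partition of unity $\{\zeta_\nu\}$ on $I\times\mathbb R^d$, made of translates of one function, with $\zeta_\nu$ supported in $[-1,1]\times(\nu+[-1,1]^d)$.

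### A.5 Proof of Proposition 4

**Step 1: the planar estimate.** Under the hypotheses of Lemma 3, we have $\mathcal T_n(y)\le C\ell_n^{k\alpha}$ for $|y|\le1/2$. By Lemma 2, $V(\cdot,y)$ is absolutely continuous, and

$$\mathrm{TV}(V(\cdot,y))\le C,\qquad \mathrm{TV}(V(\cdot,y)-V(\cdot,0))\le C|y|^\alpha.\tag{6}$$

For $|y|>2^{-k}$, the second bound follows from the first. For $0<|y|\le2^{-k}$, take the largest $n$ with $\ell_n^k\ge|y|$. Pass from $V(\cdot,y)$ to $V(\cdot,0)$ through $V_n(\cdot,y)$ and $V_n(\cdot,0)$. By Lemmas 2 and 3, each of the three differences has total variation at most $C\ell_n^{k\alpha}\le C|y|^\alpha$.

**Step 2: localization.** Fix $\nu$. Write $\Lambda=\Lambda_\nu$, $W=\|w\|_{C^1(R_\nu)}$ and $\rho=c_0\Lambda^{-2/\kappa}$, where the small constant $c_0$ is chosen below. Split $\zeta_\nu$ into at most $C\rho^{-d-2}$ smooth nonnegative functions $\zeta$. Each is supported in a set $\{|\theta-\theta_0|\le\rho^2,\ |x-x_0|\le\rho\}$, and its derivatives cost a factor $C\rho^{-2}$ in $\theta$ and $C\rho^{-1}$ in $x$. Fix one such $\zeta$.

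For each $j$, choose $r_j\le m$ such that some $x$-derivative of $h_j$ of order $r_j$ has modulus at least $1/\Lambda$ at $(\theta_0,x_0)$. The map $e\mapsto\partial_e^{r_j}h_j(\theta_0,x_0)$ is then a homogeneous polynomial with a coefficient of modulus at least $1/\Lambda$. A product of nonzero homogeneous polynomials does not vanish identically on the unit sphere. By compactness of the set of normalized coefficients, there are $c_1=c_1(d,m,J)\in(0,1]$ and a unit vector $e$ with

$$|\partial_e^{r_j}h_j(\theta_0,x_0)|\ge c_1/\Lambda\qquad\text{for all }j.$$

For $x'\perp e$ with $|x'|\le\rho$, define

$$\phi(s,z)=(\theta_0+\rho^2s,\ x_0+x'+\rho ze),\qquad \mu=\frac{c_1\rho^m}{2\Lambda},\qquad u_j=\frac{h_j\circ\phi}{\mu}.$$

For small $c_0$, we have $\phi(B)\subset R_\nu$. The operators $\partial_\pm$ correspond to $\rho(\partial_e\pm\rho\partial_\theta)$, and derivatives of $h_j$ of order at most $m$ are $\kappa$-Hölder with constant $C\Lambda$. Hence, on $B$,

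$$\big|\mu\rho^{-r_j}\partial_+^i\partial_-^{r_j-i}u_j-\partial_e^{r_j}h_j(\theta_0,x_0)\big|\le C\Lambda\rho^\kappa,\qquad [u_j]_k\le C\Lambda^2\rho^\kappa.$$

Choose $c_0$ so that these bounds are at most $c_1/(2\Lambda)$ and $1$, respectively. Then the $u_j$ satisfy the hypotheses of Lemma 3. The weight $\omega=(\zeta w)\circ\phi$ vanishes outside $[-1,1]^2$ and has Lipschitz norm at most $CW$.

Put $P(\theta,y)=\int\zeta w\mathbb 1_{\{h\ge y\}}dx$. This equals $\rho$ times the integral over $x'$ of the corresponding $V(s,y/\mu)$. By (6), for $|y|\le\mu/2$ the function $P(\cdot,y)$ is absolutely continuous, and

$$\mathrm{TV}(P(\cdot,0))\le CW\rho^d,\qquad \mathrm{TV}(P(\cdot,y)-P(\cdot,0))\le CW\rho^d|y/\mu|^\alpha.\tag{7}$$

The first bound is summable over $\zeta$ and $\nu$, so $p$ is absolutely continuous.

**Step 3: the bias.** Let $\sigma\in[\tau/2,\tau]$ and $\Psi(v)=\int_{y\le v,\ |y|>\mu/2}K_\sigma(y)\,dy$. The contribution of $\zeta$ to $p_\sigma-p$ is

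$$\int_{|y|\le\mu/2}K_\sigma(y)\,[P(\theta,y)-P(\theta,0)]\,dy+\int\zeta w\,\Psi(h)\,dx-\Psi(\infty)P(\theta,0).$$

By (4), $\sup|\Psi|+\mu\,\mathrm{Lip}(\Psi)\le C(\tau/\mu)^\alpha$. The derivative of the contribution is therefore dominated by a constant times

$$\int_{|y|\le\mu/2}\bar K_\tau(y)\,|D(P(\cdot,y)-P(\cdot,0))|\,dy+\Big(\frac\tau\mu\Big)^\alpha\Big[\int\Big(|\partial_\theta(\zeta w)|+\frac\Lambda\mu|\zeta w|\Big)dx\ d\theta+|DP(\cdot,0)|\Big].$$

This measure does not depend on $\sigma$. By (4) and (7), its mass is at most $CW(\tau/\mu)^\alpha(\rho^d+\rho^{d+2}\Lambda/\mu)$. Since $\mu^{-1}=C\Lambda^{1+2m/\kappa}$ and $\mu\le1$, the sum over the functions $\zeta$ is at most

$$CW\tau^\alpha\mu^{-1}(\rho^{-2}+\Lambda/\mu)\le CW\Lambda^A\tau^\alpha.$$

Summing over $\nu$ gives (3) with $\Gamma=C\Gamma_1$. This proves (1) and the almost-everywhere bound.

**Step 4: the variance.** By (5),

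$$K_\sigma(h)^2|\partial_\theta h|^2\le\Lambda\sum_jK_\sigma(h_j)^2|\partial_\theta h_j|.$$

We integrate each summand over the support of $\zeta$. If $r_j=0$, then $|h_j|\ge\mu$, so $K_\sigma(h_j)^2\le C/(\sigma\mu)$. The integral is at most $C\rho^{d+2}\Lambda/(\sigma\mu)$.

If $r_j\ge1$, put $v=h_j\circ\phi$. By Rolle's theorem, $v$ takes each value at most $m$ times on each segment of $B$ in a direction $\partial_\pm$. Since $|\partial_sv|\le|\partial_+v|+|\partial_-v|$, a change of variables along these segments gives

$$\int_BK_\sigma(v)^2|\partial_sv|\,ds\,dz\le C\int K_\sigma^2\le C/\sigma.$$

The integral over the support of $\zeta$ is then at most $C\rho^d/\sigma$.

Summing over $\zeta$ bounds the integral of $K_\sigma(h)^2|\partial_\theta h|^2$ over the support of $\zeta_\nu$ by $C\Lambda(\rho^{-2}+\Lambda/\mu)/\sigma\le C\Lambda^A/\sigma$. As $H$ is bounded, $\int_I\mathbb E[Y_\sigma^2]\,d\theta\le C\Gamma_2/\sigma$. The Cauchy–Schwarz inequality and (1) now give (2). ∎

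### A.6 Proof of Proposition 5

Choose $\gamma'\in(\alpha,\gamma)$ and an integer $k\ge3$ with $3(d+1)/k\le\gamma'-\alpha$. Constants may now depend on the model, but not on $\nu$, $\sigma$ or $\tau$.

Fix $\nu$, and take $\Lambda=Ce^{C|\nu|}\ge1$ bounding all $\|h_j\|_{C^k(R_\nu)}$. We apply Lemma 2 with

$$q=d,\qquad (s,z)=(\theta,x-\nu),\qquad u_j=h_j/\Lambda,\qquad \omega=\zeta_\nu w.$$

Its bounds acquire the factor $W=\|\omega\|_{C^{d+1}}\le Ce^{-|\nu|^2/2+C|\nu|}$.

On $R_\nu$ we have $f\ge ce^{-|\nu|^2/2-C|\nu|}$. By Assumption 2, each slice of $\{|u|\le t\}\cap B$ has volume at most

$$\min\{8^d,\ Ce^{|\nu|^2/2+C|\nu|}t^\gamma\}\le\Theta t^{\gamma'},\qquad \Theta=Ce^{(\gamma'/\gamma)|\nu|^2/2+C|\nu|}.$$

Consequently,

$$\Sigma_n(0,t)\le C\Theta\,\ell_n^{-d-1}t^{\gamma'},\qquad \mathcal T_n(0)\le C\Theta\,\ell_n^{k\gamma'-d-1}.$$

The quantity $W(\Theta+\Lambda^2)$ is summable in $\nu$, because $\gamma'<\gamma$. Lemma 2(b) therefore shows that $p$ is absolutely continuous.

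Given $\tau$, choose $\ell=\ell_n\in(\tau^{3/k}/4,\tau^{3/k}/2]$. For $\sigma\in[\tau/2,\tau]$, the contribution of $\zeta_\nu$ to $p_\sigma-p$ is $U_1+U_2+U_3$, where

$$U_1=V_n(\cdot,0)-V(\cdot,0),\qquad U_2=\int K_\sigma(y)\,[V_n(\cdot,y/\Lambda)-V_n(\cdot,0)]\,dy,$$

$$U_3=\sum_{Q\in\mathcal Q_n}\int\chi_Q\,\omega\,[H(\Lambda u/\sigma)-H(\Lambda u_Q/\sigma)]\,dz.$$

The function $U_1$ does not depend on $\sigma$, and Lemma 2(b) gives $\mathrm{TV}(U_1)\le CW\Theta\tau^\alpha$. By Lemma 2(a) and (4), $|DU_2|$ is dominated by a measure independent of $\sigma$, with mass at most

$$CW\Theta\,\ell^{-d-1}\int\bar K_\tau(y)(|y|+\tau^3)^{\gamma'}dy\le CW\Theta\,\tau^\alpha.$$

For $U_3$, we use that $K$ is bounded and Lipschitz and that $|\partial_su|\le1$. The $s$-derivative of the integrand on $Q$ is at most

$$CW\Lambda^2\big(\ell^{k-1}\tau^{-1}+\ell^k\tau^{-2}+\tau^{-1}|\partial_s(u-u_Q)|\big).\tag{8}$$

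By (5), at almost every point of $Q$ there are $i,j$ with $(u,\partial_su)=(u_i,\partial_su_i)$ and $(u_Q,\partial_su_Q)=(T_j,\partial_sT_j)$. At such a point, $|T_i-T_j|\le2L\ell^k$. Hence

$$|\partial_s(u-u_Q)|\le C\ell^{k-1}+\sum_{i,j}|\partial_s(T_i-T_j)|\,\mathbb 1_{\{|T_i-T_j|\le2L\ell^k\}}.$$

As a polynomial in $s$, $T_i-T_j$ has at most $k$ monotone pieces. Each summand therefore integrates in $s$ to at most $4kL\ell^k$, and $\int_Q|\partial_s(u-u_Q)|\le C\ell^{k+d}$.

Integrate (8) and sum over the at most $C\ell^{-d-1}$ cubes. Since $\ell^k\le\tau^3$ and $\ell\ge\tau/4$, this dominates $|DU_3|$ by a measure independent of $\sigma$, with mass at most $CW\Lambda^2\tau$.

Summing over $\nu$ proves (3). The logarithm in the almost-everywhere bound is absorbed by applying the result with a slightly larger $\alpha$. ∎

### A.7 Proof of Proposition 6

Use the functions $\zeta$ from Step 2 of Section A.5. Below, $\Xi$ denotes a quantity bounded by $C\Lambda_\nu^{A'}\|w\|_{C^2(R_\nu)}$ for some fixed $A'$.

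If $r_1=1$, then $|\partial_z(h\circ\phi)|\ge\mu$ on $B$. Change variables from $z$ to $v=h\circ\phi$ and integrate over $x'$. This gives

$$P(\theta,y)=\int_y^\infty G(\theta,v)\,dv,$$

where $G$ is compactly supported and $\|G\|_{C^2}\le\Xi$ by the inverse function theorem. Thus $y\mapsto\partial_\theta P(\theta,y)$ has a derivative with Lipschitz constant at most $\Xi$. By the symmetry of the Normal kernel,

$$\Big|\int K_\sigma(y)\,[\partial_\theta P(\theta,y)-\partial_\theta P(\theta,0)]\,dy\Big|\le\Xi\sigma^2.$$

If $r_1=0$, then $h$ has constant sign and $|h|\ge\mu$ on the support of $\zeta$. Gaussian decay gives

$$|H(h/\sigma)-\mathbb 1_{\{h\ge0\}}|+\mu|K_\sigma(h)|\le C(\sigma/\mu)^2,$$

so this contribution to the bias is also at most $\Xi\sigma^2$.

In both cases, $\partial_\theta P(\cdot,0)$ is continuous and bounded by $\Xi$. There are at most $C\Lambda_\nu^{2d+4}$ functions $\zeta$ for each $\nu$, so all these bounds are summable. Finally, $p_\sigma'=\mathbb E[Y_\sigma]$ at every $\theta$, since $w$ and $h$ are differentiable. ∎

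### A.8 Proof of Proposition 7

We use rapidly oscillating coefficients, as in the examples on the regularity of roots in (Ghisi and Gobbino 2013). Let $X$ be standard normal, $g=1$, and

$$h=a(\theta)-|x|^m=\min\{a(\theta)-x^m,\ a(\theta)-(-x)^m\}.$$

If $\|a\|_{C^k}\le C$, then Assumption 1 holds with $\Lambda_\nu=C(1+|\nu|)^m$, and $\Gamma_1,\Gamma_2$ are uniformly bounded. With $F(v)=\mathbb P(|X|^m\le v)$, we have $p=F(a)$ and $p_\sigma=(K_\sigma*F)(a)$.

The function $F$ is $1/m$-Hölder, and $\sigma^{-1/m}F(\sigma v)\to\sqrt{2/\pi}\,v_+^{1/m}$. Put $F_\sigma=K_\sigma*F-F$. By dominated convergence,

$$\frac{F_\sigma(\sigma t)-F_\sigma(0)}{\sigma^{1/m}}\to\sqrt{\frac2\pi}\Big(\int K(v)\big[(t-v)_+^{1/m}-(-v)_+^{1/m}\big]dv-t_+^{1/m}\Big).$$

The integral has the continuous $t$-derivative $m^{-1}\int_0^\infty K(t-v)v^{1/m-1}dv$, whereas $t_+^{1/m}$ is not differentiable at $0$. The limit is therefore nonzero at some $t_0\in[-1,1]$.

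Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ with maximum $1$. Call $t_0\sigma\psi((\theta-\theta_1)/\ell)$ a $\sigma$-bump of width $\ell$. If $a$ equals such a bump on $[\theta_1,\theta_1+\ell]$, then for all sufficiently small $\sigma$,

$$\int_{\theta_1}^{\theta_1+\ell}|b_\sigma|\,d\theta\ge|F_\sigma(\sigma t_0)-F_\sigma(0)|\ge c\sigma^{1/m}.\tag{9}$$

A sum of bumps on disjoint intervals has bounded $C^k$ norm if each $\sigma$-bump has width $\sigma^{1/k}$.

For (i), place $\lfloor\sigma^{-1/k}\rfloor$ such bumps in $I$ and sum (9).

For (ii), put $\sigma_j=2^{-jk}$. For every large $j$, place $\lfloor2^j/j^2\rfloor$ disjoint $\sigma_j$-bumps of width $2^{-j}$. Their total length is less than $1$, and (9) gives $\int_I|b_{\sigma_j}|\ge cj^{-2}\sigma_j^\alpha$.

For the last assertion, put $\sigma_j=2^{-j}$ and place $j$ disjoint $\sigma_j$-bumps of width $j^{-3}$ for every large $j$. Then $a$ is $C^\infty$. Assumption 2 holds with $\gamma=1/m$, because $F$ is $1/m$-Hölder. By (9), $\int_I|b_{\sigma_j}|\ge cj\sigma_j^{1/m}$.

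For (iii), add the model $h=\theta-x$ to the class. Then $Y_\sigma=K_\sigma(\theta-X)$. Uniformly on $I$ and for small $\sigma$, its mean is bounded, its variance is of order $1/\sigma$, and its fourth moment is $O(\sigma^{-3})$. Let $Z=\bar Y_\sigma-\mathbb E[Y_\sigma]$. If $M\sigma\ge1$, Hölder's inequality gives

$$\mathbb E|Z|\ge(\mathbb E Z^2)^{3/2}(\mathbb E Z^4)^{-1/2}\ge c(M\sigma)^{-1/2}.$$

By Jensen's inequality, $\mathbb E|Z|$ is nonincreasing in $M$, so $\mathbb E|Z|\ge c$ when $M\sigma<1$. In every model, $\mathbb E|\bar Y_\sigma-p'|\ge\max\{|b_\sigma|,\mathbb E|Z|/2\}$. Together with (i), this shows that some model has error at least

$$c\max\big\{\sigma^\alpha,\ \min(1,(M\sigma)^{-1/2})\big\}\ge cM^{-\alpha/(2\alpha+1)}.\qquad∎$$
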